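# Dynamic CoVaR Modeling from a Finite Past: Lower Bounds and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimitriadis and Hoga (2022) allow a recursion for the Value-at-Risk (VaR) and CoVaR to be exactly correct from a fixed initial value, while the data are strictly stationary. We study how far this is possible when the conditional densities are uniformly Lipschitz and do not degenerate at the risk measures. For ergodic data, it is impossible for every stable first-order linear recursion with a diagonal lag matrix and infinite memory. Even without stationarity, such a VaR recursion cannot be correct from two starting dates, and we bound its calibration error from below. A smooth contracting recursion on a compact interval can be correct from both. However, its curvature then determines the conditional density at the VaR asymptotically, which gives a sharp lower bound on the curvature.

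The CoVaR behaves differently when the VaR is left unrestricted. Suppose that lag $m+1$ revises the VaR by $O(\rho_m)$ in $L^4$, with $\rho_m$ exponentially small. Then a linear CoVaR recursion with lag coefficient $0<|B|<1$ and non-constant news in $L^4$ can be exactly correct only if $\sum_m B^{2m}/\rho_m^2<\infty$. We construct stationary processes showing that this condition is also sufficient for bounded news, and for absolute-value recursions whose own slope and lag coefficient have moduli summing to less than one.

**Keywords:** CAViaR, CoVaR, Initial Values, Lower Bounds, Stationarity
**JEL classification:** C14; C22; C58; G17

## 1 Motivation

Most forecasts of financial risk are computed recursively. Leading examples are the CAViaR models of Engle and Manganelli (2004) for the VaR. Dimitriadis and Hoga (2022), henceforth DH, extend them to *CoCAViaR* models for the CoVaR of Adrian and Brunnermeier (2016) and Girardi and Ergün (2013).

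Every recursion needs an initial value. The usual approach assumes that the model is correct given the infinite past, and shows that a wrong initial value is asymptotically harmless (Straumann and Mikosch, 2006; Blasques et al., 2018). DH prove a consistency result of this kind. But they also point out that economic series have a finite past. Their general theory therefore admits models that are *exactly* correct from a fixed initial value, with strictly stationary observations. This raises the question of which models can meet both requirements.

For conditional means, the answer is elementary. The law of iterated expectations rules out an exact time-invariant ARMA(1,1) recursion with infinite memory, and exact prediction needs time-varying coefficients (Brockwell and Davis, 1991, Chapter 5). Quantiles obey no such law. Indeed, Proposition 1 below gives a stationary process whose VaR does follow a linear recursion exactly. Earlier work compares forecasts under nested information sets (Holzmann and Eulert, 2014) and studies the stability of CAViaR processes (Hecq and Sun, 2021). We know of no earlier result on the present question for the VaR or the CoVaR.

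Our first main contribution is a lower bound for uniformly Lipschitz, non-degenerate conditional densities. Suppose a linear VaR recursion with lag coefficient $0<|B|<1$ is correct for one information set. For a smaller information set, any different initial value then produces a calibration error of exact order $|B|^t$, on average over dates. It follows that the standing assumptions of DH, combined with a fixed initial value, are contradictory for their stable absolute-value models with infinite memory.

Our second main contribution identifies what linear recursions lack. If a smooth contracting recursion on a compact interval is correct from two starting dates, the conditional density at the VaR asymptotically equals half the covariance between the curvature of the recursion and the non-exceedance indicator. This bounds the curvature from below, and regime-switching models show that the constant is sharp.

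Our third main contribution is specific to the CoVaR. Its stress event depends on the information set, and this lets it escape the obstruction. Under smoothness and moment conditions, a linear CoVaR recursion can be exact only if the VaR forgets more slowly, in the sense of a square-summability condition. For a class of recursions, a matching construction shows that the condition is also sufficient.

These results concern exact specification. The errors involved decay geometrically, so they do not suggest that the estimator of DH performs poorly. The consistency theorem of DH under wrong initial values is unaffected.

Section 2 sets up the models. Section 3 contains the lower bounds, Section 4 the threshold for the CoVaR, and Section 5 concludes. All proofs are in the Appendix.

## 2 Models and Information Sets

### 2.1 The Risk Measures and Their Recursions

Let $Z_t$ collect the losses $(X_t,Y_t)$ and possibly some covariates, and fix $\alpha,\beta\in(0,1)$. Write $F_t$ for the c.d.f. of $(X_t,Y_t)$ given an information set $\mathcal F_{t-1}$, and $f_t^X,f_t^Y$ for its marginal densities. The VaR $v_t$ is the conditional $\beta$-quantile of $X_t$. The CoVaR $c_t$ is the conditional $\alpha$-quantile of $Y_t$ given, in addition, that $X_t$ exceeds $v_t$. For continuous distributions,

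$$
\mathbb P\{X_t\le v_t\mid\mathcal F_{t-1}\}=\beta,\qquad 
\mathbb E\big[1_{\{X_t>v_t\}}(1_{\{Y_t\le c_t\}}-\alpha)\mid\mathcal F_{t-1}\big]=0. \tag{1}
$$

The counterpart of $f_t^X(v_t)$ for the CoVaR is $g_t=f_t^Y(c_t)-\partial_2F_t(v_t,c_t)\ge 0$. We call a model *correct* for a filtration if it equals the risk measure almost surely (a.s.) at every date $t\ge1$.

The ARMA-type models of DH are

$$
v_{t+1}=a_1(Z_t)+B_1v_t,\qquad c_{t+1}=a_2(Z_t)+B_2c_t. \tag{2}
$$

We call $a_1(Z_t)$ and $a_2(Z_t)$ the *news*. Symmetric absolute value (SAV) models have $a_i(x,y)=\omega_i+A_{i1}|x|+A_{i2}|y|$. Row $i$ has *infinite memory* if $B_i\neq0$ and its news is not a.s. constant. Initializations (a) and (b) in Example 1 of DH both make $(v_1,c_1)$ non-random.

### 2.2 Two Information Sets

We compare a well-informed forecaster with a less informed one. Throughout, $K$ is a finite constant.

**Assumption 1.**

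(i) $\mathcal G_t\subset\mathcal F_t$, $t\ge0$, are filtrations, and $Z_t$ is $\mathcal G_t$-measurable for $t\ge1$.

(ii) The density $f_t^X$ of $X_t$ given $\mathcal F_{t-1}$ is $K$-Lipschitz for all $t$.

(iii) The VaR $v_t$ given $\mathcal F_{t-1}$ satisfies $\liminf_n n^{-1}\sum_{t\le n}f_t^X(v_t)>0$ a.s.

Item (ii) is part of Assumption 1(iv) of DH. Item (iii) says that the density at the VaR does not vanish on average. Stationarity is not assumed.

In the leading case, the first forecaster starts the recursion at an earlier date, or in the infinite past, while the second starts it at date 1. Stationarity creates such a pair automatically: a recursion that is correct when started from a constant at date 1 is also correct when started from that constant at date 0.

## 3 Lower Bounds

### 3.1 Linear Recursions

Two solutions $v_t$ and $\tilde v_t$ of a linear recursion with lag coefficient $B$ differ by $B^{t-1}D$, where $D=v_1-\tilde v_1$. We measure the error of the less informed forecaster by

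$$e_t=\mathbb P\{X_t\le\tilde v_t\mid\mathcal G_{t-1}\}-\beta .$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $\tilde v_t$ be $\mathcal G_{t-1}$-measurable with $v_t-\tilde v_t=B^{t-1}D$, where $0<|B|<1$ and $0<\mathbb E|D|<\infty$. Then*

$$
0<\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\frac{\mathbb E|e_t|}{|B|^{t}}\le\sup_t\frac{\mathbb E|e_t|}{|B|^{t}}<\infty .
$$

**Proof:** See Appendix A.

Thus, no initial value other than $v_1$ itself improves the order of the error. In particular, a correct model that is restarted from a different value, with the earlier data discarded, ceases to be correct.

**Theorem 2.** *Let $(Z_t)$ be strictly stationary and $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. Suppose that:*

*(i) model (2) is correct, with non-random $(v_1,c_1)$, $|B_i|<1$ and $\mathbb E|a_i(Z_1)|<\infty$;*

*(ii) $f_t^X$, $f_t^Y$ and $\partial_2F_t(x,\cdot)$ are $K$-Lipschitz for all $t$ and $x$, and $\inf_t\mathbb E f_t^X(v_t)>0$ and $\inf_t\mathbb E g_t>0$;*

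*(iii) $(Z_t)$ is ergodic, or each $a_i(Z_1)$ is either constant or atomless.*

*Then neither row of (2) has infinite memory. The conclusion for the first row needs only the conditions that concern the VaR.*

**Proof:** See Appendix A.

Consider an SAV model with $|B_i|<1$ and a fixed initial value. All conditions of Theorem 2 follow from items (i)–(v) and (xii) of Assumption 1 of DH. Hence, Theorems 1, 3 and 4 of DH cover no such model with infinite memory. For their asymmetric slope models, the same is true of Theorems 3 and 4, whose mixing assumption implies ergodicity. All six VaR equations that DH estimate have non-zero slopes and lag coefficients between 0.91 and 0.96.

For the initialization $v_1=\omega_1$ with positive coefficients, a conflict with stationarity is already visible from $v_2>v_1$. Theorem 2 shows that no other constant removes it. Dropping stationarity does remove it for one starting date, as in the simulations of DH. Theorem 1 then applies to any later starting date.

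The next result shows that Theorem 2 depends on the smoothness of the densities. Two-sided bounds on them do not suffice, however tight they are.

**Proposition 1.** *Let $0<B\le1/3$ and $\varepsilon>0$. For all small $\eta>0$, there is a strictly stationary process $(X_t)$ on $(0,1)$ with the following properties. All densities of $X_t$ given $X_1,\dots,X_{t-1}$ lie in $[1-\varepsilon,1+\varepsilon]$ on $(0,1)$, and their $\beta$-quantiles satisfy*

$$v_1=\beta,\qquad v_{t+1}=(1-B)\beta+\eta\,\mathrm{sign}(X_t-1/2)+Bv_t .$$

**Proof:** See Appendix C.

### 3.2 Nonlinear Recursions

Now let $v_{t+1}=\varphi(v_t,Z_t)$. Primes denote derivatives in the first argument.

**Assumption 2.**

(i) Each $\varphi(\cdot,z)$ maps a compact interval $J$ into itself and is twice continuously differentiable, with $\varphi'\neq0$.

(ii) $N=\varphi''/\varphi'$ is bounded by $K$ and is $K$-Lipschitz in its first argument.

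(iii) For some $\varrho<1$, every composition of $m$ of the maps $\varphi(\cdot,z)$ has derivative at most $K\varrho^m$ in modulus.

For a solution $\tilde v_t$, define the *curvature* at date $t$ by

$$
\mathcal N_t=\sum_{j\ge t}N(\tilde v_j,Z_j)\prod_{i=t}^{j-1}\varphi'(\tilde v_i,Z_i)=\lim_{s\to\infty}\frac{\partial^2\tilde v_s/\partial\tilde v_t^2}{\partial\tilde v_s/\partial\tilde v_t}.
$$

The ratio $\varphi''/\varphi'$ and the distortion bounds that go with it are standard in one-dimensional dynamics (de Melo and van Strien, 1993). Let $\tilde f_t=\mathbb E[f_t^X(\tilde v_t)\mid\mathcal G_{t-1}]$, which is the density of $X_t$ given $\mathcal G_{t-1}$ at $\tilde v_t$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $v_t$ and $\tilde v_t$ be solutions in $J$ that are correct for $(\mathcal F_t)$ and $(\mathcal G_t)$, respectively. Then, on the event $\{v_1\ne\tilde v_1\}$, as $t\to\infty$,*

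$$
\tilde f_t=\tfrac12\,\mathrm{Cov}\big(\mathcal N_t,\,1_{\{X_t\le\tilde v_t\}}\mid\mathcal G_{t-1}\big)+o_{\mathbb P}(1), \tag{3}
$$

*and consequently*

$$
\mathrm{Var}(\mathcal N_t\mid\mathcal G_{t-1})\ge\frac{4\tilde f_t^{\,2}}{\beta(1-\beta)}-o_{\mathbb P}(1). \tag{4}
$$

**Proof:** See Appendix B.

A semiparametric VaR model is meant to leave the density at the quantile unrestricted. By (3), correctness from two starting dates ties this density to the recursion. Linear recursions have $\mathcal N_t=0$, which explains why they fail.

**Proposition 2.** *For every $\varepsilon>0$, there are a strictly stationary process and a recursion that satisfy the conditions of Theorem 3, with $\mathcal F_t=\sigma(X_0,\dots,X_t)$, $\mathcal G_t=\sigma(X_1,\dots,X_t)$ and $\mathbb P\{v_1\neq\tilde v_1\}>0$, such that for all $t$,*

$$\mathrm{Var}(\mathcal N_t\mid\mathcal G_{t-1})\le\frac{(4+\varepsilon)\tilde f_t^{\,2}}{\beta(1-\beta)} .$$

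**Proof:** See Appendix B.

The example is a two-state regime-switching filter, as in Hamilton (1989). It shows that the constant in (4) is sharp. It also shows that exact finite-past specification, stationarity and infinite memory are compatible outside the linear class.

## 4 A Sharp Threshold for the CoVaR

In Theorem 2, the CoVaR recursion fails because the VaR has already been shown to have finite memory. We now leave the VaR unrestricted and ask whether

$$c_1=k,\qquad c_{t+1}=a(Z_t)+Bc_t \tag{5}$$

can be correct for $\sigma(Z_1,\dots,Z_t)$. Here $Z_t=(X_t,Y_t)$. A superscript $(m)$ marks quantities for $Z_0$ given $Z_{-m},\dots,Z_{-1}$.

**Assumption 3.**

(i) $(Z_t)_{t\in\mathbb Z}$ is strictly stationary.

(ii) For all $m\ge0$, the c.d.f. $F^{(m)}$ and its two margins have $K$-Lipschitz gradients.

(iii) The sequence $1/g^{(m)}$ is bounded in probability.

Item (ii) follows from Assumptions 1(iv) and 2(vi)–(vii) of DH. Item (iii) strengthens the CoVaR part of their Assumption 1(v). We describe the memory of the VaR by

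$$\big\|\mathrm{VaR}^{(m+1)}-\mathrm{VaR}^{(m)}\big\|_4=O(\rho_m). \tag{6}$$

**Theorem 4.** *Let $0<|B|<1$ and $k\in\mathbb R$. Let $\rho_m>0$ satisfy $\rho_m=O(\varrho^m)$ for some $\varrho<1$.*

*(a) Suppose $\sum_mB^{2m}/\rho_m^2=\infty$. If Assumption 3 and (6) hold, and $a(Z_0)$ is non-constant with a finite fourth moment, then (5) is not correct.*

*(b) Suppose $\sum_mB^{2m}/\rho_m^2<\infty$. Let $a$ be bounded and measurable, or let $a(x,y)=\omega+A_{21}|x|+A_{22}|y|$ with $|A_{22}|+|B|<1$. Then (5) is correct for some process that satisfies Assumption 3 and (6). Its conditional densities are positive on an open rectangle, and $f_t^X(v_t)$ and $g_t$ are bounded away from zero. If $\rho_m=\rho^m$, the process is ergodic.*

**Proof:** See Appendix D.

For geometric rates $\rho_m=\rho^m$, the threshold is $\rho>|B|$. On the finer scale $\rho_m=(m+1)^s|B|^m$, it is $s>1/2$.

The mechanism is as follows. As lags are added, the conditional distribution of $Z_0$ moves as a martingale. Recursion (5), in contrast, has a drift, because later observations are informative about earlier news. In our construction, the CoVaR depends on three mixture weights through $\theta_2-\theta_1\theta_3$, where $\theta_1$ moves the VaR and $\theta_3$ moves the distribution of $Y$ at the VaR. The covariation of $\theta_1$ and $\theta_3$ supplies the drift. This takes steps of order $|B|^m/\rho_m$ in $\theta_3$, and the steps of a bounded martingale are square-summable.

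The product term reflects the non-convex level sets of the CoVaR, which also lie behind its failure to be elicitable on its own (Fissler and Hoga, 2024).

## 5 Conclusion

Exact specification from a finite past is a substantive restriction on a risk model. Under the smoothness and non-degeneracy conditions above, it excludes stable linear VaR recursions with infinite memory for stationary ergodic data, and it forces a minimal curvature on nonlinear ones. Inference for such linear models with stationary data should therefore treat the initial value as misspecified. A linear CoVaR recursion can be exact, but only alongside a VaR that forgets more slowly.

Two questions remain open. Our construction does not cover SAV recursions with $|A_{22}|+|B|\ge1$, a range that includes the estimates of DH. We also do not know which conditions must be added to (3) to make it sufficient.

# Appendix

## Notation

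We write $C$ for a finite non-random constant that may change between occurrences. In pathwise statements, $O(\cdot)$ also has non-random constants. We put $\mathcal G_\infty=\sigma(\bigcup_t\mathcal G_t)$ and denote $L^p$ norms by $\|\cdot\|_p$. A non-negative $K$-Lipschitz function on $\mathbb R$ with integral at most one is bounded by $\sqrt K$. We use this fact without further comment.

## A Proofs of Theorems 1 and 2

We treat both risk measures together. Let $\mathcal G_t\subset\mathcal F_t$ be filtrations, and let $U_t$ and $I_t\in\{0,1\}$ be $\mathcal G_t$-measurable. Suppose that

$$H_t(u)=\mathbb E[I_t1_{\{U_t\le u\}}\mid\mathcal F_{t-1}]$$

has a $C$-Lipschitz derivative $h_t$. Let $\tilde u_t$ be $\mathcal G_{t-1}$-measurable, and put $\bar h_t=\mathbb E[h_t(\tilde u_t)\mid\mathcal G_{t-1}]$. The first lemma is a merging argument in the spirit of Blackwell and Dubins (1962).

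**Lemma 1.** *Let $D_t$ be $\mathcal F_{t-1}$-measurable with $D_t\to D$ in $L^1$, and let $M=\mathbb E[D\mid\mathcal G_\infty]$. Then*

$$\mathbb E[D_th_t(\tilde u_t)\mid\mathcal G_{t-1}]-M\bar h_t\to0\quad\text{in }L^1 .$$

*If $u_t-\tilde u_t\to0$ a.s., then also $\mathbb E[|M|\bar h_t]=\mathbb E[|M|h_t(u_t)]+o(1)$.*

**Proof:** Let $M_t=\mathbb E[D\mid\mathcal G_t]$, so that $M_t\to M$ in $L^1$. The variable $\xi_t=D_t-M_{t-1}$ is $\mathcal F_{t-1}$-measurable and bounded in $L^1$. Moreover,

$$\mathbb E[\xi_t\mid\mathcal G_t]=\mathbb E[D_t-D\mid\mathcal G_t]+M_t-M_{t-1}\to0\quad\text{in }L^1 .$$

For $\eta>0$, put $k_t=\eta^{-1}I_t1_{\{\tilde u_t<U_t\le\tilde u_t+\eta\}}$. This is $\mathcal G_t$-measurable, and $|\mathbb E[k_t\mid\mathcal F_{t-1}]-h_t(\tilde u_t)|\le C\eta$. Hence,

$$
\begin{aligned}
\big\|\mathbb E[\xi_th_t(\tilde u_t)\mid\mathcal G_{t-1}]\big\|_1
&\le C\eta\|\xi_t\|_1+\big\|\mathbb E[\xi_tk_t\mid\mathcal G_{t-1}]\big\|_1\\
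&\le C\eta\|\xi_t\|_1+\eta^{-1}\big\|\mathbb E[\xi_t\mid\mathcal G_t]\big\|_1 .
\end{aligned}
$$

Let $t\to\infty$ and then $\eta\to0$. Since $\bar h_t$ is bounded, we may replace $M_{t-1}$ by $M$, which gives the first claim.

For the second claim, note that $\mathbb E[|M_{t-1}|\bar h_t]=\mathbb E[|M_{t-1}|h_t(\tilde u_t)]$. Replace $M_{t-1}$ by $M$ on both sides. Then replace $\tilde u_t$ by $u_t$, using the Lipschitz bound and dominated convergence. ∎

**Lemma 2.** *Let $u_t=\tilde u_t+B^{t-1}D$, where $0<|B|<1$ and $D$ is integrable and $\mathcal F_0$-measurable. Suppose that, for some level $\tau$ and all $t$,*

$$\mathbb E[I_t(1_{\{U_t\le u_t\}}-\tau)\mid\mathcal F_{t-1}]=0 .$$

*Put $\psi_t=I_t(1_{\{U_t\le\tilde u_t\}}-\tau)$ and $e_t=\mathbb E[\psi_t\mid\mathcal G_{t-1}]$. Let $E$ be an event that belongs to both $\mathcal F_0$ and $\mathcal G_\infty$ up to null sets, and on which $\liminf_nn^{-1}\sum_{t\le n}h_t(u_t)>0$ a.s. If*

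$$\liminf_n\ n^{-1}\sum_{t\le n}|B|^{-t}\,\mathbb E|e_t|=0,$$

*then $D=0$ a.s. on $E$.*

**Proof:** We have

$$\mathbb E[\psi_t\mid\mathcal F_{t-1}]=H_t(\tilde u_t)-H_t(u_t)=-B^{t-1}\{Dh_t(\tilde u_t)+r_t\}, \tag{A.1}$$

where $|r_t|\le C|D|\min(1,|B^{t-1}D|)$. Thus $r_t\to0$ in $L^1$, and Lemma 1 gives

$$|B|^{1-t}\,\mathbb E|e_t|=\mathbb E[|M|h_t(u_t)]+o(1).$$

Averaging over $t$ and applying Fatou's lemma shows that $M=0$ a.s. on $E$. Because $1_E\psi_t$ is $\mathcal G_\infty$-measurable and $1_ED$ is $\mathcal F_0$-measurable,

$$0=\mathbb E[1_EM\psi_t]=\mathbb E[1_ED\psi_t]=\mathbb E\big[1_ED\{H_t(\tilde u_t)-H_t(u_t)\}\big].$$

As $H_t$ is non-decreasing, the last integrand has a non-random sign, so it vanishes a.s. On $E\cap\{D\ne0\}$, the function $H_t$ is therefore constant between the distinct points $\tilde u_t$ and $u_t$. This forces $h_t(u_t)=0$ for all $t$, so that $E\cap\{D\neq0\}$ is a null set. ∎

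**Proof of Theorem 1:** Take $(I_t,U_t,\tau)=(1,X_t,\beta)$. The upper bound follows from (A.1). The lower bound follows from Lemma 2, with $E$ the whole sample space. ∎

**Proof of Theorem 2:** Extend $(Z_t)$ to a stationary process indexed by $\mathbb Z$. In this proof, the larger filtration is $\mathcal F_t=\sigma(Z_s:s\le t)$, and the smaller one is $\mathcal G_t=\sigma(Z_1,\dots,Z_t)$.

*Step 1: passage to the infinite past.* Fix $t$. Let $H^{(m)}$ be the c.d.f. of $X_t$ given the preceding $m$ observations. By stationarity, its $\beta$-quantile $q_m$ is obtained by running the recursion from $v_1$ over these observations. Hence,

$$q_m\to V_t:=\sum_{j\ge0}B_1^ja_1(Z_{t-1-j})\quad\text{a.s. and in }L^1 .$$

By martingale convergence, $H^{(m)}$ converges a.s. at all rational points to the c.d.f. $H_t$ given $\mathcal F_{t-1}$. The densities are uniformly bounded and $K$-Lipschitz. By the Arzelà–Ascoli theorem, they converge locally uniformly to a $K$-Lipschitz density $h_t$ of $H_t$. It follows that $H_t(V_t)=\beta$. Bounded convergence and (ii) give $\mathbb Eh_t(V_t)>0$.

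*Step 2: the VaR.* Suppose $B_1\ne0$. The sequence $h_t(V_t)$ is stationary. By the ergodic theorem, the invariant event

$$E=\Big\{\lim_nn^{-1}\sum_{t\le n}h_t(V_t)>0\Big\}$$

has positive probability. An invariant event belongs to both $\mathcal F_0$ and $\mathcal G_\infty$ up to null sets, as one sees by approximating it with cylinder sets and shifting these.

The model is correct for $(\mathcal G_t)$, so $e_t=0$ for all $t$. Lemma 2 with $D=V_1-v_1$ gives $V_1=v_1$ on $E$. By invariance, also $V_2=v_1$ on $E$. Therefore, $a_1(Z_1)=(1-B_1)v_1$ on $E$. Under either alternative in (iii), this equality then holds a.s.

*Step 3: the CoVaR.* Suppose $B_2\neq0$. By Step 2, either $B_1=0$ or $v_t$ is constant. In both cases, the VaR is the same for every window of length $m\ge1$. For $t\ge2$, all these windows therefore share the $\mathcal G_t$-measurable stress indicator $I_t=1_{\{X_t>v_t\}}$.

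Take $U_t=Y_t$ and $\tau=\alpha$. The conditional expectation of $I_t1_{\{Y_t\le y\}}$ given the preceding $m$ observations is a martingale in $m\ge1$. By (ii), its derivative in $y$ is $2K$-Lipschitz, and the value of this derivative at the CoVaR is distributed as $g_{m+1}$. Steps 1 and 2 therefore apply to the second row, using the dates $t\ge2$. They show that $a_2(Z_1)$ is a.s. constant. ∎

## B Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3:** Put $b_t=\prod_{i<t}\varphi'(\tilde v_i,Z_i)$ and $D_t=(v_t-\tilde v_t)/b_t$. The variable $b_t$ is non-zero and $\mathcal G_{t-1}$-measurable, and $|b_j/b_t|\le K\varrho^{j-t}$ for $j\ge t$.

Let $\Phi_t$ map the initial value to the value at date $t$. By Assumption 2, the derivative of $\log|\Phi_t'|$ is bounded uniformly in $t$. Thus $\Phi_t'/b_t\in[1/C,C]$ on $J$, and $|D_1|/C\le|D_t|\le C$.

Next, we have

$$\frac{\varphi'(v+u,z)}{\varphi'(v,z)}=\exp\int_0^uN(v+s,z)\,ds=1+N(v,z)u+O(u^2).$$

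Set $v=\tilde v_t$ and $z=Z_t$, integrate over $u$ from $0$ to $b_tD_t$, and divide by $b_t$. This gives

$$D_{t+1}=D_t+\tfrac12N(\tilde v_t,Z_t)\,b_tD_t^2+O(b_t^2).$$

Hence $D_t$ converges to a bounded limit $D$, with $D-D_t=O(|b_t|)$ and $\{D\neq0\}=\{v_1\ne\tilde v_1\}$. Summing the increments from date $t$ onwards yields

$$D=D_t+\tfrac12b_t\,\mathcal N_tD^2+O(b_t^2). \tag{B.1}$$

Let $\psi_t=1_{\{X_t\le\tilde v_t\}}-\beta$. Since $v_t$ is correct for $(\mathcal F_t)$,

$$\mathbb E[\psi_t\mid\mathcal F_{t-1}]=-b_tD_tf_t^X(\tilde v_t)+O(b_t^2). \tag{B.2}$$

Since $\tilde v_t$ is correct for $(\mathcal G_t)$, it follows that $\mathbb E[D_tf_t^X(\tilde v_t)\mid\mathcal G_{t-1}]=O(|b_t|)$. Lemma 1 now gives $\mathbb E[|M|f_t^X(v_t)]\to0$, where $M=\mathbb E[D\mid\mathcal G_\infty]$. By Fatou's lemma and Assumption 1(iii), $M=0$.

Consequently, $\mathbb E[D\psi_t\mid\mathcal G_{t-1}]=0$ for every $t$. Insert (B.1), use (B.2) for the term $D_t\psi_t$, and divide by $b_t$:

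$$\mathbb E[D_t^2f_t^X(\tilde v_t)\mid\mathcal G_{t-1}]=\tfrac12\mathbb E[D^2\mathcal N_t\psi_t\mid\mathcal G_{t-1}]+O(|b_t|).$$

Let $S=\mathbb E[D^2\mid\mathcal G_\infty]$. By Lemma 1, the left side equals $S\tilde f_t+o(1)$ in $L^1$. On the right side, $\mathcal N_t\psi_t$ is bounded and $\mathcal G_\infty$-measurable, so $D^2$ may be replaced by $S$. Since $\mathbb E[S\mid\mathcal G_{t-1}]\to S$ in $L^1$, we obtain

$$S\big(\tilde f_t-\tfrac12\mathbb E[\mathcal N_t\psi_t\mid\mathcal G_{t-1}]\big)\to0\quad\text{in }L^1 .$$

As $S>0$ a.s. on $\{D\ne0\}$, this proves (3). The Cauchy–Schwarz inequality and $\mathbb E[\psi_t^2\mid\mathcal G_{t-1}]=\beta(1-\beta)$ give (4). ∎

**Proof of Proposition 2:** Let $p$ be the standard normal density and $x_0$ its $\beta$-quantile. Choose a smooth Lipschitz function $d$ with $|d|\le1/2$ and $\int dp=0$. Put $A(x)=\int_{-\infty}^xd(s)p(s)\,ds$. By taking $d$ close to $(1_{\{x\le x_0\}}-\beta)/4$ in $L^2(p)$, we ensure that $A(x_0)\ne0$ and

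$$\frac{4\int d^2p}{A(x_0)^2}<\frac{4+\varepsilon}{\beta(1-\beta)} . \tag{B.3}$$

Let $S_t\in\{-1,1\}$ be a stationary symmetric Markov chain with $\mathbb E[S_{t+1}\mid S_t]=\kappa S_t$, where $\kappa>0$ is small. Given the chain, let the $X_t$ be independent with densities $p(1+S_td)$.

By Bayes' rule, the prediction $\pi_t$ of $S_t$ starts from zero at the first observed date and satisfies

$$\pi_{t+1}=\phi(\pi_t,X_t):=\kappa\,\frac{\pi_t+d(X_t)}{1+\pi_td(X_t)}\in[-\kappa,\kappa].$$

The predictive density is $f_{\pi_t}=p(1+\pi_td)$. Its $\beta$-quantile $Q(\pi_t)$ is smooth in $\pi_t$, with $Q'(\pi)=-A(Q(\pi))/f_\pi(Q(\pi))$. For small $\kappa$, this derivative does not vanish on $[-\kappa,\kappa]$.

The VaR therefore follows $\varphi=Q\circ\phi\circ Q^{-1}$ on $J=Q([-\kappa,\kappa])$, from either starting date. The map $\varphi$ is smooth in $(v,d(x))$ on a compact set, and $0<\phi'\le C\kappa$. Thus Assumptions 1 and 2 hold for small $\kappa$. Also, $v_1\neq\tilde v_1$ whenever $d(X_0)\ne0$.

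From now on, $\pi_t$ is the filter started at date 1. Since $\phi''/\phi'=-2d/(1+\pi d)$, the curvature of $\phi$ is $\mathcal N_t^\phi=-2d(X_t)+O(\kappa)$. The chain rule gives

$$\mathcal N_t=\mathcal N_t^\phi/Q'(\pi_t)-Q''(\pi_t)/Q'(\pi_t)^2 .$$

The last term is $\mathcal G_{t-1}$-measurable. Hence, uniformly in $t$,

$$\frac{\mathrm{Var}(\mathcal N_t\mid\mathcal G_{t-1})}{\tilde f_t^{\,2}}=\frac{\mathrm{Var}(\mathcal N_t^\phi\mid\mathcal G_{t-1})}{A(Q(\pi_t))^2}=\frac{4\int d^2p}{A(x_0)^2}+O(\kappa).$$

The claim follows from (B.3) for small $\kappa$. ∎

## C Proof of Proposition 1

We build stationary processes one lag at a time. This is the idea behind D-vines (Bedford and Cooke, 2002; Bladt and McNeil, 2022).

A *window* is a string $w=(z_1,\dots,z_m)$ of points in an open interval or rectangle. Suppose that positive, jointly measurable densities $f(\cdot\mid w)$ have been chosen for all windows of length at most $m$. Put

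$$p_{m+1}(z_0,\dots,z_m)=\prod_{j=0}^mf(z_j\mid z_0,\dots,z_{j-1}).$$

Let $\mathbb E_w$ denote expectation over $z_0$ under the density proportional to $p_{m+1}(z_0,w)$.

**Lemma 3.** *Suppose that, at every stage, the next densities are chosen such that*

$$\mathbb E_wf(z\mid z_0,w)=f(z\mid w)\quad\text{for all }z\text{ and }w. \tag{C.1}$$

*Then $\mathbb E_w$ is well defined at every stage, and the $p_m$ are the block densities of a strictly stationary process.*

**Proof:** Integrating $p_{m+1}$ over its last argument gives $p_m$, where $p_0=1$. We show by induction that the same holds for the first argument. This is clear for $m=0$. If it holds for $m$, then $\mathbb E_w$ is well defined, and

$$\int p_{m+2}(z_0,w,z)\,dz_0=p_m(w)\,\mathbb E_wf(z\mid z_0,w)=p_{m+1}(w,z).$$

Kolmogorov's extension theorem completes the proof. ∎

For the resulting process, $\mathbb E_w$ is the conditional expectation over the observation that precedes the window $w$.

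**Proof of Proposition 1:** Set $\mathrm{sign}(0)=1$. Let $q(w)$ be the output of the recursion on a window $w$ of length $m$, and put

$$s=\mathrm{sign}(z_0-1/2),\qquad\ell=\eta B^m,\qquad\gamma=\frac{1-2B}{1-B}\in[1/2,1).$$

Then $q(z_0,w)=q(w)+s\ell$. Let $L(w)$ be the closed interval around $q(w)$ with radius $\ell/(1-B)$, and let $\Gamma(w)$ be the open interval around $q(w)$ with radius $\gamma\ell$. For both values of $s$, we have $L(z_0,w)\subset L(w)\setminus\Gamma(w)$.

Fix uniform densities $e_-$ and $e_+$ on compact subintervals of $(0,\beta)$ and $(\beta,1)$. Take $\eta$ so small that $L(\emptyset)$ lies strictly between them. Start with $f(\cdot\mid\emptyset)=1$, and define

$$\mu=\mu(w)=\mathbb E_ws,\qquad\xi=-\frac{\mu(s-\mu)}{\gamma(1-\mu^2)},$$

$$f(\cdot\mid z_0,w)=f(\cdot\mid w)+\xi1_{\Gamma(w)}-\gamma\ell\xi\,(e_-+e_+)+\ell s(1+\gamma\xi)(e_+-e_-).$$

The total mass remains one. Condition (C.1) holds because $\mathbb E_w\xi=0$ and $\mathbb E_w[s(1+\gamma\xi)]=0$.

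By induction, $f(\cdot\mid w)=1$ on $L(w)$. Also by induction, the c.d.f. equals $\beta$ at $q(w)$, since the new c.d.f. at $q(w)+s\ell$ is

$$\beta+s\ell+\gamma\ell\xi(1+s)-\gamma\ell\xi-\ell s(1+\gamma\xi)=\beta .$$

It remains to bound the densities. Suppose that $|\mu|\le1/4$ and $f\ge1/2$ up to the current stage. Then $|\xi|\le3|\mu|$, and the density changes by at most $C\ell$ on the supports of $e_\pm$. Bayes' rule gives

$$\mu(w,z)=\mathbb E_w[s\,f(z\mid z_0,w)]\,/\,f(z\mid w).$$

For $z\in\Gamma(w)$, this equals $\mu(1-1/\gamma)$, which has modulus at most $|\mu|$. For all other $z$, it differs from $\mu$ by at most $C\ell$. Since $\mu(\emptyset)=0$, summing over the window lengths gives $|\mu|\le C\eta$.

The sets $\Gamma$ that arise as a window is extended into the past are pairwise disjoint. Therefore, $|f-1|\le C\eta$ everywhere. The constants do not depend on the stage. For small $\eta$, the two provisional bounds are thus preserved, and $C\eta\le\varepsilon$. Lemma 3 yields the process. ∎

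## D Proof of Theorem 4

### D.1 Necessity

Suppose that (5) is correct. Write $q^{(m)}$ and $c^{(m)}$ for the VaR and CoVaR given $m$ lags, and define

$$\Psi^{(m)}(x,y)=\mathbb E\big[1_{\{X_0>x\}}(1_{\{Y_0\le y\}}-\alpha)\mid Z_{-m},\dots,Z_{-1}\big].$$

Let $G^{(m)}=(f^{X,(m)},\partial_1\Psi^{(m)},\partial_2\Psi^{(m)})$. These functions are bounded and Lipschitz, uniformly in $m$. Since $\partial_1\Psi=\alpha f^X-\partial_1F$ and $0\le\partial_1F\le f^X$, we have $|\partial_1\Psi^{(m)}|\le f^{X,(m)}$. The third component of $G^{(m)}$ equals $g^{(m)}$ at $(q^{(m)},c^{(m)})$.

*Step 1: square-summable revisions.* Differentiating the law of iterated expectations shows that

$$\Delta_m=G^{(m+1)}(q^{(m)},c^{(m)})-G^{(m)}(q^{(m)},c^{(m)})$$

is a martingale difference sequence in $m$. By the Lipschitz bound, $\Delta_m$ differs from

$$G^{(m+1)}(q^{(m+1)},c^{(m+1)})-G^{(m)}(q^{(m)},c^{(m)})$$

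by $O(\rho_m+|B|^m)$ in $L^2$. These terms telescope, so the partial sums of the $\Delta_m$ are bounded in $L^2$. Hence, $\epsilon_m=\|\Delta_m\|_2+\rho_m$ is square-summable. As $\sum_mB^{2m}/\rho_m^2=\infty$, there is a subsequence along which

$$\epsilon_m\rho_m/|B|^m\to0. \tag{D.1}$$

*Step 2: an orthogonalized moment condition.* Shift all quantities for the windows of lengths $m$ and $m+1$ to the date $t=m+1$. Their information sets become $\mathcal G_{t-1}=\sigma(Z_1,\dots,Z_{t-1})$ and $\mathcal F_{t-1}=\sigma(Z_0,\dots,Z_{t-1})$. Tildes mark the shorter window. Then

$$c-\tilde c=B^mD,\qquad D=a(Z_0)-(1-B)k,$$

and $\delta=q-\tilde q$ satisfies $\|\delta\|_4\le C\rho_m$.

Let $\chi=\partial_1\tilde\Psi(\tilde q,\tilde c)/\tilde f^X(\tilde q)$, with $0/0=0$. This is $\mathcal G_{t-1}$-measurable, and $|\chi|\le1$. Define

$$\psi_t=1_{\{X_t>\tilde q\}}(1_{\{Y_t\le\tilde c\}}-\alpha)-\chi\,(1_{\{X_t\le\tilde q\}}-\beta).$$

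By (1), $\mathbb E[\psi_t\mid\mathcal G_{t-1}]=0$. Moreover, $\mathbb E[\psi_t\mid\mathcal F_{t-1}]$ is the value at $(\tilde q,\tilde c)$ of the function

$$(x,y)\mapsto\Psi(x,y)-\chi\{F^X(x)-\beta\}.$$

This function vanishes at $(q,c)$. Its gradient is Lipschitz and equals $(0,\tilde g)+O(|\Delta_m|)$ at $(\tilde q,\tilde c)$. Taylor's formula gives

$$\mathbb E[\psi_t\mid\mathcal F_{t-1}]=-B^m(\tilde gD+r_m), \tag{D.2}$$

where

$$|r_m|\le C\big(|\Delta_m|+|\delta|+|B|^m|D|\big)\big(|\delta|/|B|^m+|D|\big).$$

By Hölder's inequality,

$$\|r_m\|_{4/3}\le C(\epsilon_m+|B|^m)(\rho_m/|B|^m+1).$$

This tends to zero along the subsequence in (D.1).

*Step 3: conclusion.* All limits are now taken along that subsequence. Conditioning (D.2) on $\mathcal G_{t-1}$ gives $\tilde g\,\mathbb E[D\mid\mathcal G_{t-1}]\to0$ in $L^1$. As $1/\tilde g$ is bounded in probability, $\mathbb E[D\mid\mathcal G_\infty]=0$.

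It follows that $\mathbb E[D\psi_t]=0$. By (D.2), $\mathbb E[\tilde gD^2]=-\mathbb E[Dr_m]$, which tends to zero because $D\in L^4$. Using Assumption 3(iii) again, we get $D=0$ a.s. Thus $a(Z_0)$ is constant, which is a contradiction. ∎

### D.2 Sufficiency

*Step 1: the state space.* If $a$ is bounded, take $\mathcal X=\mathcal Y=\mathbb R$. In the SAV case, take $\mathcal X=(-1,1)$ and $\mathcal Y=(-L,L)$.

For inputs in $\mathcal X\times\mathcal Y$, recursion (5) stays in a compact interval $J\subset\mathcal Y$ that contains $k$. In the SAV case, $J=[-L+1,L-1]$ works for large $L$, because $|A_{22}|+|B|<1$. The output $c(w)$ on a window of length $m$ satisfies $|c(z_0,w)-c(w)|\le C|B|^m$.

*Step 2: a three-parameter family.* All functions chosen in this step are Lipschitz on $\mathbb R$.

Let $p$ be a density that is positive exactly on $\mathcal X$, with c.d.f. $P$ and $\beta$-quantile $x_*$. Let $I\subset\mathcal X$ be a compact interval with $x_*$ in its interior. Choose three functions with compact support in $\mathcal X$:

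- $e_1$ vanishes on $I$, and has integral $-1$ to the left of $I$ and $+1$ to the right;
- $e_2$ is supported to the right of $I$ and has integral one;
- $e_3$ equals $p$ on $I$ and satisfies $\int_{x_*}^\infty e_3=0$.

Let $r_0$ be a density that is positive exactly on $\mathcal Y$, with c.d.f. $R_0$. Let $r_-$ and $r_+$ be densities in $\mathcal Y$, supported to the left and to the right of $J$. For $0<\varepsilon<\min(\alpha,1-\alpha)/2$, put

$$r=\{\alpha-\varepsilon R_0(k)\}\,r_-+\varepsilon r_0+\{1-\alpha-\varepsilon(1-R_0(k))\}\,r_+ ,$$

and define

$$f_\theta(x,y)=\{p(x)+\theta_1e_1(x)\}\,r(y)+\{\theta_2e_2(x)+\theta_3e_3(x)\}\{r_+(y)-r_-(y)\}.$$

We have $|e_i|\le Cp$ and $|r_+-r_-|\le Cr$, with $C$ independent of $\varepsilon$. Hence there is a $\bar\theta>0$, also independent of $\varepsilon$, such that $\max_i|\theta_i|\le\bar\theta$ implies

$$\tfrac12p(x)r(y)\le f_\theta(x,y)\le\tfrac32p(x)r(y)\qquad\text{and}\qquad\beta+\theta_1\in P(I).$$

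For such $\theta$, the function $f_\theta$ is a density. Its first marginal c.d.f. is $P-\theta_1$ on $I$, so its VaR is $v=P^{-1}(\beta+\theta_1)$. Since $\int_v^\infty e_3=-\theta_1$, we find for $y\in J$ that

$$\mathbb P_\theta\{X>v,\ Y\le y\}=(1-\beta)\big\{\alpha+\varepsilon(R_0(y)-R_0(k))\big\}-(\theta_2-\theta_1\theta_3).$$

The CoVaR therefore equals $c(w)$ if

$$\theta_2-\theta_1\theta_3=T(w):=(1-\beta)\,\varepsilon\,\{R_0(c(w))-R_0(k)\}. \tag{D.3}$$

For fixed $\varepsilon$, the family satisfies Assumption 3(ii) uniformly in $\theta$. Under (D.3), both $f^X(v)=p(v)$ and $g=(1-\beta)\varepsilon r_0(c(w))$ are bounded away from zero.

*Step 3: a martingale of parameters.* We set $f(\cdot\mid w)=f_{\theta(w)}$, starting from $\theta(\emptyset)=0$. Since $f_\theta$ is affine in $\theta$, condition (C.1) holds if $\mathbb E_w\theta(z_0,w)=\theta(w)$.

Choose $C_0$, independent of $\varepsilon$, with $|T(z_0,w)-T(w)|\le C_0\varepsilon|B|^m$. Put $\lambda_m=\kappa|B|^m/\rho_m$, where $\kappa>0$ is so small that $\lambda_m\le1/4$ for all $m$. By assumption, $\sum_m\lambda_m^2<\infty$.

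For a window $w$ of length $m$, let $s=s(z_0,w)\in\{-1,1\}$ indicate whether the first coordinate of $z_0$ exceeds its median under $\mathbb E_w$. This distribution has a density, so $\mathbb E_ws=0$. Define

$$\mu=\mathbb E_wT(z_0,w)-T(w),\qquad\nu=\frac{\mu}{C_0\varepsilon|B|^m}\in[-1,1].$$

Write $\theta_3=\bar\theta u$, and update the parameters by

$$
\begin{aligned}
u(z_0,w)&=u(w)-\lambda_m\nu\,\{1-u(w)^2\}\,s,\\
\theta_1(z_0,w)&=\theta_1(w)+\frac{C_0\,\varepsilon\rho_m}{\bar\theta\kappa\,\{1-u(w)^2\}}\,s,\\
\theta_2(z_0,w)&=T(z_0,w)+\theta_1(z_0,w)\,\theta_3(z_0,w).
\end{aligned}
$$

The increments of $\theta_1$ and $\theta_3$ have mean zero under $\mathbb E_w$, and their product is $-\mu$. Hence, the increment of $\theta_2$ has mean $\mu-\mu=0$. Equation (D.3) holds by construction.

*Step 4: bounds.* Each update multiplies $1+u$ by $1-\lambda_m\nu(1-u)s$, and $1-u$ by $1+\lambda_m\nu(1+u)s$. These factors have mean one and lie in $[1-2\lambda_m,1+2\lambda_m]$. By induction, $|u|<1$. For windows of length $m$, the Cauchy–Schwarz inequality gives

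$$1\pm u\ge\exp\Big(-4\sum_{j<m}\lambda_j\Big)\ge e^{-C\sqrt m}.$$

Since $\rho_m$ decays exponentially,

$$|\theta_1|\le C\varepsilon\sum_m\rho_me^{2C\sqrt m}=O(\varepsilon),$$

and then also $|\theta_2|=O(\varepsilon)$. These bounds are uniform over windows. For small $\varepsilon$, all parameters thus stay within $[-\bar\theta,\bar\theta]$. Lemma 3 gives a stationary process that satisfies Assumption 3, and (5) is correct for it by (D.3).

Each of the factors above has a conditional inverse fourth moment of at most $1+C\lambda_m^2$. Hence $\mathbb E(1\pm u)^{-4}\le\prod_j(1+C\lambda_j^2)<\infty$, uniformly in the window length. Now use

$$\frac{2}{1-u^2}=\frac1{1+u}+\frac1{1-u}.$$

It shows that the increment of $\theta_1$ is $O(\rho_m)$ in $L^4$. The VaR is a Lipschitz function of $\theta_1$, so (6) follows.

*Step 5: ergodicity.* Let $\rho_m=\rho^m$, so that $\rho>|B|$. Then $\lambda_m$ decays geometrically, $1-u^2$ is bounded away from zero, and all increments of $\theta$ are uniformly $O(\zeta^m)$ for some $\zeta<1$.

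Extending a window of length $m$ by any number of earlier observations thus changes $\log f(z\mid w)$ by at most $C\zeta^m$. Multiplying over successive dates shows that the joint density of two adjacent blocks is at least $e^{-C/(1-\zeta)}$ times the product of their densities. By approximation,

$$\mathbb P(E_1\cap E_2)\ge e^{-C/(1-\zeta)}\,\mathbb P(E_1)\mathbb P(E_2)$$

for all $E_1\in\sigma(Z_s:s\le0)$ and $E_2\in\sigma(Z_s:s\ge1)$. An invariant event $E$ belongs to both $\sigma$-fields up to null sets. Taking $E_1=E$ and $E_2=E^c$ gives $\mathbb P(E)\in\{0,1\}$. ∎
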